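# Certified Risk in Reinforcement Learning: Gaussian Tail Bounds for Every MDP and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious reinforcement learning agent estimates the risk of an action from a Dirichlet-Categorical model of its environment. Mitta et al. (2023) show that this estimate, standardised by its delta-method variance, is asymptotically normal. We replace the limit by an inequality. After one correction term that the agent can compute, both tails of the error are bounded by the standard normal tail itself, at every confidence level and every sample size. The correction is of order $1/n$ and cannot be improved by more than a constant factor in the worst case. It contains no factor depending on the number of states or actions, and it needs no lower bound on the variance or on the visit counts. The same term bounds the error in the approximate mean, variance and distribution of the agent's belief under arbitrary adaptive exploration.

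## 1 Introduction

An agent that must stay safe while it learns has to act on estimates built from little data. In the architecture of Mitta et al. (2023), the agent computes an estimate $\bar\varrho$ of the probability $\rho$ of entering an unsafe state within $m$ steps, together with an approximate variance $\bar V$. The main theorem of that paper states that $(\bar\varrho-\rho)/\sqrt{\bar V}$ tends to a standard normal law, and that $\bar V$ approaches the variance of the agent's belief.

This limit is taken in a fixed Markov decision process (MDP), at a fixed confidence level, with every reachable state-action pair sampled many times. Safe exploration involves large models, very small failure probabilities, and pairs that the agent deliberately avoids. We ask what remains of the normal approximation in that regime.

**Related Work.** Bias and variance approximations for plug-in values go back at least to Mannor et al. (2007). Central limit theorems are known for controlled Markov chains (Su et al. 2025) and for Bayesian risk MDPs (Song et al. 2026). Wang et al. (2026) study the bootstrap, and Lu et al. (2026) treat tied optimal actions. The resulting intervals are justified asymptotically, and Su et al. leave higher-order accuracy and finite-sample behaviour for future work. Finite-sample analyses of MDPs, such as Zurek and Chen (2024) and Kueffner et al. (2026), rest instead on exponential concentration for individual transitions, which does not give the Gaussian quantile.

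For a mean, intervals that are both valid in finite samples and asymptotically Gaussian are known (Austern and Mackey 2022; Ming et al. 2026; Ramdas and Martinez-Taboada 2026). Laha and Austern (2026) obtain efficient concentration for nonlinear statistics by controlling a transport divergence. Shao and Zhou (2016) bound the relative tail error of non-degenerate studentised U-statistics at levels up to order $n^{1/6}$. The model for our inequality is Tusnády's binomial inequality (see Carter and Pollard 2004). We know of no earlier inequality of that type for the studentised value of an MDP.

**Contributions.** We define a correction $\bar B$, computed from the agent's own model, and prove that for every real $y$
$$
\Pr\Big(\pm(\bar\varrho-\rho)>y\sqrt{\bar V}+C(1+y^2)\bar B\Big)\le \Pr\big(\mathcal N(0,1)>y\big),
$$
where $C$ is an absolute constant. This yields the limit theorem of Mitta et al., in the setting in which they prove it, with Berry–Esseen and Cramér-type rates. We then show, with explicit constants and for any exploration scheme, that $\bar B$ also controls the agent's belief about the risk. Finally, we show that the correction has the optimal order.

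## 2 Background

### 2.1 Problem Setup

Consider a finite MDP in which some states are marked unsafe. We write $z$ for a state-action pair, $j$ for a next state, and $\mathbf t=(t_{zj})$ for the true transition probabilities. Fix a reachable safe state $s$, an action $a$, a horizon $m\ge1$, and a deterministic policy $\pi$, which may depend on the history.

**Definition 2.1.** A *rollout* takes action $a$ in $s$ and then follows $\pi$, until it enters an unsafe state or has made $m$ steps. Its payoff $f$ is $1$ if it enters an unsafe state and $0$ otherwise. We write $N_z$ for the number of its steps that use $z$, and $N_{zj}$ for the number of those that lead to $j$.

Let $P_{\mathbf x}$ and $E_{\mathbf x}$ denote probability and expectation over a rollout under a transition kernel $\mathbf x$.

**Definition 2.2.** The *risk polynomial* is $g[\mathbf x]=E_{\mathbf x}f$, and the *true risk* is $\rho=g[\mathbf t]$.

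Mitta et al. take $\pi$ to be the policy that the agent believes safest. With this choice, $g$ and $\rho$ are their $g^m(s,a)$ and $\rho^m(s,a)$.

### 2.2 Dirichlet-Categorical Model

Each pair $z$ has an independent Dirichlet prior with parameters $\beta_{zj}\ge0$ and total mass $\beta_z$. Suppose $n_z\ge0$ transitions from $z$ have been observed, of which $n_{zj}$ led to $j$. Put
$$
\alpha_z=\beta_z+n_z,\qquad \bar p_{zj}=(\beta_{zj}+n_{zj})/\alpha_z .
$$
We assume only that $\alpha_z>0$. The agent's belief is a random kernel $\mathbf p$ with independent rows $\mathbf p_z\sim Dir(\alpha_z\bar{\mathbf p}_z)$. The believed risk, its approximate mean and its approximate variance are
$$
\varrho=g[\mathbf p],\qquad \bar\varrho=g[\bar{\mathbf p}],\qquad
\bar V=\sum_z\frac{\operatorname{Var}_{j\sim\bar{\mathbf p}_z}\big(\partial_{zj}g[\bar{\mathbf p}]\big)}{\alpha_z+1}.
$$
The last expression is the variance approximation of Mitta et al. with the Dirichlet covariances written out. Throughout, $\bar\Phi(y)=\Pr(\mathcal N(0,1)>y)$ and $Z=(\bar\varrho-\rho)/\sqrt{\bar V}$, with $Z=0$ if $\bar V=0$.

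## 3 Finite-Sample Guarantees for Cautious Exploration

Section 3.1 defines the correction. Section 3.2 bounds the estimation error over the randomness of the data, and Section 3.3 treats the agent's belief given the data. Section 3.4 derives confidence bounds for action selection.

### 3.1 Definition and Characterisation of the Correction

**Definition 3.1.** The *cost* of a rollout, its mean, and the *correction* are
$$
\Lambda=\sum_z\frac{N_z(N_z+\beta_z)}{\alpha_z},\qquad B[\mathbf x]=E_{\mathbf x}\Lambda,\qquad \bar B=B[\bar{\mathbf p}].
$$

A rollout of the estimated model can be simulated by resampling the observed transitions. Then $\bar B$ bounds the probability that the simulation uses an observation twice or falls back on the prior. A poorly sampled pair contributes only to the extent that the estimated model visits it.

If $\alpha_z\ge n$ and $\beta_z\le\beta$ for all $z$, then $\bar B\le m(m+\beta)/n$. This improves to $m(1+\beta)/n$ when no pair can recur. For a Markov policy, one back-propagation with step cost $(m+\beta_z)/\alpha_z$ gives an upper bound on $\bar B$.

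### 3.2 Gaussian Tails of the Risk Estimate

Here the counts $n_z$ and the policy $\pi$ are fixed in advance, and the observed transitions are independent. The proof of Mitta et al. is the special case in which all counts are equal; it too treats $g$ as fixed.

This setting can be realised under any exploration scheme that visits reachable pairs infinitely often, by keeping the first $n_z$ transitions from each such pair. The policy and the counts may be chosen from earlier data. Section 4 shows that asymptotic normality can fail if either is adapted to the same data.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every finite MDP, horizon, policy, prior and choice of counts, for every $y\in\mathbb R$, and for either sign,*
$$
\Pr\Big(\pm(\bar\varrho-\rho)>y\sqrt{\bar V}+C(1+y^2)\bar B\Big)\le\bar\Phi(y). \tag{1}
$$

The proof is in Appendix A. Since $y$ may be negative, (1) bounds each tail from both sides. This gives the following corollary (see Appendix C).

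**Corollary 3.1.** *There are absolute constants $c,C'>0$ with the following property. Let $\epsilon>0$ and $\delta_\epsilon=\Pr(\bar B>\epsilon\sqrt{\bar V})$. Then $\sup_y|\Pr(Z>y)-\bar\Phi(y)|\le C'\epsilon+\delta_\epsilon$. Moreover, if $y\ge0$ and $(1+y)\epsilon\le c$, then*
$$
e^{-C'\epsilon(1+y)^3}\bar\Phi(y)-\delta_\epsilon\le\Pr(\pm Z>y)\le e^{C'\epsilon(1+y)^3}\bar\Phi(y)+\delta_\epsilon .
$$
*In particular, fix the MDP, horizon and prior, let all $n_z=n\to\infty$, and suppose that $n\bar V$ has a positive limit. Then $Z$ is within Kolmogorov distance $O(n^{-1/2})$ of $\mathcal N(0,1)$. This also holds for the agent's own safest policy if the true safest actions are unique.*

### 3.3 Expected Value and Variance of the Believed Risk

The next theorem conditions on the data. The exploration scheme, the stopping time and the policy may therefore depend on the data in any way, and ties between actions are allowed. The proof is in Appendix B.

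**Theorem 3.2.** *For every finite MDP, horizon, prior, data set and policy, the agent's belief satisfies*
$$
|\mathbb E\varrho-\bar\varrho|\le\bar B,\qquad \big|\sqrt{\operatorname{Var}\varrho}-\sqrt{\bar V}\big|\le19\bar B ,
$$
*and, if $\bar V>0$,*
$$
\sup_y\Big|\Pr\big(\varrho>\bar\varrho+y\sqrt{\bar V}\big)-\bar\Phi(y)\Big|\le\frac{52\bar B}{\sqrt{\bar V}} .
$$

When the MDP is drawn from the prior, infinite visitation is therefore the only assumption needed on exploration (see Appendix C).

**Corollary 3.2.** *Suppose that all $\beta_z>0$, that $\mathbf t$ is drawn from the prior, and that reachable pairs are visited infinitely often. Let the agent choose, at each time, any policy whose risk is not constant under the prior. Then $\operatorname{Var}\varrho/\bar V\to1$ almost surely, and $Z\to\mathcal N(0,1)$ in distribution.*

### 3.4 Confidence Bounds for Action Selection

Let $\bar\Phi(y)=\delta$ and $U_\pm=\bar\varrho+y\sqrt{\bar V}\pm C(1+y^2)\bar B$. In the setting of Theorem 3.1,
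$$
\Pr(\rho<U_-)\le1-\delta\le\Pr(\rho\le U_+).
$$
Suppose the agent admits an action only when $U_+$ is below its risk tolerance. Then a given action whose true risk exceeds the tolerance is admitted with probability at most $\delta$, whatever the MDP. At $\delta=10^{-6}$ the multiplier of $\sqrt{\bar V}$ is about $4.75$. The Cantelli multiplier used by Mitta et al. is about $1000$.

Their Cantelli bound is approximate, because it uses approximate moments. Theorem 3.2 makes it rigorous at every step of learning: with posterior probability at least $1-\delta$,
$$
\varrho\le\bar\varrho+\bar B+\big(\sqrt{\bar V}+19\bar B\big)\sqrt{(1-\delta)/\delta}.
$$

**Remark 3.1.** Our proof gives a very large value of $C$, which we have not evaluated. Theorem 3.1 settles the form of the bound, but practical use would need a smaller, explicit constant.

## 4 Examples

The first three examples show that the correction is sharp. Suppose that (1) holds for all models at some $y\ge0$, with $c(y)$ in place of $C(1+y^2)$. Auxiliary pairs below are deterministic, have no prior mass, and have such large counts that their cost is negligible.

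**Unseen failures.** Take $m=1$, two outcomes, a uniform prior and $n$ samples, so that $\bar B=3/(n+2)$. Choose $\rho$ with $(1-\rho)^n=e^{-y^2/2}>\bar\Phi(y)$. With that probability no failure is seen, and then $\bar\varrho$ and $\sqrt{\bar V}$ are at most $1/(n+2)$. Hence $\rho\le(1+y+3c(y))/(n+2)$. Letting $n\to\infty$ gives $c(y)\ge(y^2/2-y-1)/3$.

**Repeated pairs.** Let $z=(s,a)$ have $\beta_z=0$ and be uniform over many successors, each of which leads back to $s$. The policy uses $z$ exactly $r$ times, and then moves to an unsafe state if and only if the $r$ successors were distinct.

As the number of successors grows, $\rho\to1$, and the $n$ observations are distinct with probability tending to one. In that case $\bar\varrho=\prod_{i<r}(1-i/n)$, $\bar V=0$ by symmetry, and $z$ contributes $r^2/n$ to $\bar B$. Letting $n\to\infty$ gives $c(y)\ge(r-1)/(2r)$. So the term $N_z^2$ cannot be replaced by a lower power.

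**A misleading prior.** Let a deterministic path of $m$ steps lead to an unsafe state. Give each step $n$ observations and prior mass $\beta$ on a safe sink. As $n\to\infty$,
$$
\rho-\bar\varrho\sim m\beta/n,\qquad \sqrt{\bar V}\sim\sqrt{m\beta}/n,\qquad \bar B\sim m(1+\beta)/n .
$$
So both the prior term and the sum over pairs are needed.

**Ties.** Let $m=2$, and let the first step lead surely to a state with two actions that each fail with probability $1/2$. Give each action $n$ samples and let $\pi$ choose the one that looks safer. Then $Z$ converges to the minimum of two independent standard normal variables.

**Adaptive counts.** Let $m=1$. One action fails with probability $1/2$, after which the episode restarts, and another action idles. Put $\tau_0=0$, and let $\tau_i$ be the first count after $\tau_{i-1}$ at which the risky action has $Z>i$. It is finite by the law of the iterated logarithm.

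In phase $i$ the agent idles once, takes the risky action until its count reaches $\tau_i$ or the phase ends, and idles for the rest of the phase. If the deterministic phase lengths grow fast enough, then $Z\to\infty$ in probability at the ends of the phases. Yet both actions are taken infinitely often.

**Discussion.** The first two examples show that the best $c(y)$ has order exactly $1+y^2$. The last two show that, for a fixed true MDP, infinite visitation alone does not imply normality. This is why Theorem 3.1 fixes the policy and the counts.

## 5 Conclusions

The normal approximation of the $m$-step risk holds as an exact inequality once a term of order $(1+y^2)\bar B$ is added, and this order is optimal. The same quantity $\bar B$ certifies the moment approximations that a cautious agent uses during adaptive exploration. We leave open the best constant in (1), and whether the agent's belief also satisfies (1) at all levels.

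# Appendix

## A Tail Bounds for the Approximation of the Risk

**Theorem 3.1 (restated).** *With an absolute constant $C$, for every $y\in\mathbb R$,*
$$\Pr\big(\pm(\bar\varrho-\rho)>y\sqrt{\bar V}+C(1+y^2)\bar B\big)\le\bar\Phi(y).$$

**Proof.** The proof uses Lemmas 1–5, which are proved afterwards. We allow any payoff $f$ with values in $[0,1]$. Replacing $f$ by $1-f$ changes neither $\bar V$ nor $\bar B$, so it suffices to treat the plus sign.

*Notation.* For a polynomial $h$ put
$$
\Gamma(h)[\mathbf x]=\sum_z\alpha_z^{-1}\operatorname{Var}_{j\sim\mathbf x_z}\big(\partial_{zj}h[\mathbf x]\big).
$$
This depends only on the values of $h$ on stochastic kernels, and $\sqrt\Gamma$ is a seminorm. Likewise, $\sqrt{\bar V}$ is a seminorm of $g$, and $\bar V\le\Gamma(g)[\bar{\mathbf p}]$.

Label the observed next states $X=(X_k)$, and let $I_z$ be the set of labels of pair $z$. Let $X^{(k)}$ be $X$ with $X_k$ replaced by an independent copy. We write $\mathbb E'$ for expectation over the copies and $\mathbb E_k$ for expectation over $X_k$. For a function $F$ of the data put
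$$
D_kF=F(X)-F(X^{(k)}),\qquad |\nabla F|^2=\sum_k\mathbb E'(D_kF)^2,\qquad |\nabla_+F|^2=\sum_k\mathbb E'(D_kF)_+^2 .
$$
Both gradients are subadditive, and $\mathbb E|\nabla F|^2=2\mathbb E|\nabla_+F|^2$. We write $\|\cdot\|_q$ for the $L^q$ norm over the data, $|\cdot|$ for Euclidean norms, and $\lesssim$ for inequality up to an absolute constant. Theorem 2 of Boucheron et al. (2005) implies that, for real $q\ge2$,
$$
\|(F-\mathbb EF)_+\|_q\le2\sqrt q\,\|\nabla_+F\|_q,\qquad \|F-\mathbb EF\|_q\le4\sqrt q\,\|\nabla F\|_q . \tag{2}
$$

*Truncation.* For $0<\theta<1$, halt the rollout just before any step that would raise its cost above $\theta$. Give halted rollouts any payoffs in $[0,1]$. Let $g^\circ[\mathbf x]$ and $B^\circ[\mathbf x]\le B[\mathbf x]$ be the mean payoff and the mean cost of this truncated rollout. The payoff changes only if the full cost exceeds $\theta$. Markov's inequality and Lemma 1 therefore give
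$$
|g[\bar{\mathbf p}]-g^\circ[\bar{\mathbf p}]|\le\bar B/\theta,\qquad \Gamma(g-g^\circ)[\bar{\mathbf p}]\le2\bar B^2/\theta . \tag{3}
$$

Now fix
$$
q=20(1+y^2),\qquad \theta=2^{-18}/q .
$$
Give a halted rollout the expected payoff of continuing it under $\mathbf t$, so that $g^\circ[\mathbf t]=\rho$. Put
$$
G=g^\circ[\bar{\mathbf p}],\qquad H=B^\circ[\bar{\mathbf p}],\qquad b=\mathbb EH,
$$
and define $V^\circ$ as $\bar V$ with $g^\circ$ in place of $g$.

Take $C=20(2^{19}+\lambda)$, where the absolute constant $\lambda$ is chosen below. By (3), $|y|\le\sqrt q$ and $H\le\bar B$, the event in the theorem implies
$$
G-\rho>y\sqrt{V^\circ}+\lambda qH. \tag{4}
$$
If $b=0$, the rollout halts at once. Then $G=\rho$ and $V^\circ=0$, so (4) is impossible. Assume from now on that $b>0$.

*Linearisation.* Put
$$
\xi_k=\mathbb E[G\mid X_k]-\mathbb EG,\qquad L=\sum_k\xi_k,\qquad \sigma^2=\mathbb EL^2 .
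$$
By Lemma 3, each $\xi_k$ ranges over an interval of length at most $b$, and there is a function $Y$ of the data with
$$
|G-\rho-L|+\sqrt q\,\big|\sqrt{V^\circ}-\sigma\big|\le Y,\qquad \|Y\|_q+\|\nabla_+Y\|_q\le C_1qb, \tag{5}
$$
where $C_1$ is absolute.

Put $d=\lambda qb$ and $W=Y+\lambda q(b-H)$. Then (4) implies $L+W>y\sigma+d$. If $\lambda\ge60C_1$, then (5) and Lemma 2 give
$$
\|W\|_q\le d/12,\qquad \|\nabla_+W\|_q\le d .
$$
Let $\Delta=(W-d/4)_+$. Markov's inequality gives $\Pr(\Delta>0)\le3^{-q}$. Also $|\nabla_+\Delta|\le|\nabla_+W|\,\mathbf 1_{\Delta>0}$. By Hölder's inequality,
$$
\|\Delta\|_2\le3^{-q/4}d,\qquad \|\nabla\Delta\|_2\le\sqrt2\cdot3^{-q/4}d .
$$

*Comparison with the normal tail.* Put $v=y\sigma+3d/4$. Event (4) implies $L+\Delta>v$. So either $L>v-b$, or the event
$$
A=\{|L-v|\le\Delta,\ \Delta\ge b\}
$$
occurs. Let $\kappa=\frac14\min(1,d/\sigma)$, with $\kappa=\frac14$ if $\sigma=0$. Lemma 4 and the bound $\Pr(A)\le3^{-q}$ give
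$$
\Pr(A)\le9\cdot3^{-q/4}\min(1,d/\sigma)\le\tfrac13\kappa e^{-y^2}\le\bar\Phi(y)-\bar\Phi(y+\kappa).
$$
The last step holds because the normal density is at least $e^{-y^2}/3$ on $[y,y+\frac14]$.

Let $C_0$ be the constant of Lemma 5, and take also $\lambda\ge2(C_0+1)$. Since $\kappa\sigma\le d/4$ and $1+(y+\kappa)^2\le q$,
$$
v-b\ge(y+\kappa)\sigma+C_0\big(1+(y+\kappa)^2\big)b .
$$
Lemma 5 gives $\Pr(L>v-b)\le\bar\Phi(y+\kappa)$. The two probabilities sum to at most $\bar\Phi(y)$. ∎

The first lemma is a Cramér–Rao inequality for rollouts. It is related to the level-one revealment inequality of Schramm and Steif (2010).

**Lemma 1.** *For a full or truncated rollout with mean cost $B$, any kernel $\mathbf x$ and any function $F$ of the rollout,*
$$
\Gamma(E_\cdot F)[\mathbf x]\le\sum_{z,j:\,x_{zj}>0}\frac{(E_{\mathbf x}[FN_{zj}])^2}{\alpha_zx_{zj}}\le2B[\mathbf x]\,E_{\mathbf x}F^2 .
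$$

**Proof.** The first inequality follows from $x_{zj}\partial_{zj}E_{\mathbf x}F=E_{\mathbf x}[FN_{zj}]$. By duality and Cauchy–Schwarz, the second follows once we show that, for all numbers $c_{zj}$,
$$
E_{\mathbf x}\Big(\sum_{z,j}N_{zj}c_{zj}\Big)^2\le2B[\mathbf x]\sum_{z,j}\alpha_zx_{zj}c_{zj}^2 .
$$
Let $\bar c_z$ and $v_z$ be the mean and variance of $c_{zj}$ under $j\sim\mathbf x_z$. The sum $\sum N_{zj}(c_{zj}-\bar c_z)$ is the final value of a martingale. Its second moment is $\sum_zv_zE_{\mathbf x}N_z\le B[\mathbf x]\sum_z\alpha_zv_z$. By Cauchy–Schwarz, $E_{\mathbf x}(\sum_zN_z\bar c_z)^2\le B[\mathbf x]\sum_z\alpha_z\bar c_z^2$. Combining the two bounds proves the claim. ∎

In Lemmas 2 and 3 all rollouts are truncated, so $\Lambda\le\theta$. We discard the pairs with $(1+\beta_z)/\alpha_z>\theta$, which are never used. The remaining pairs satisfy $n_z\ge1$, $1/\alpha_z\le\theta$ and $N_z\le\sqrt{\theta\alpha_z}$.

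Given $X$, we generate a rollout under $\bar{\mathbf p}$ as follows. At pair $z$, each label $k\in I_z$ is picked with probability $1/\alpha_z$, and the rollout then moves to $X_k$. With the remaining probability it draws from the normalised prior parameters. Write $\bar E$ for expectation over this procedure and $\nu_z=\bar EN_z$. Then
$$
\sum_z(1+\beta_z)\nu_z/\alpha_z\le H. \tag{6}
$$
Let $U_k$ be the event that $k$ is picked, and $u_k$ its probability. Let $u_{kl}$ be the probability that both $k$ and $l$ are picked, with $k$ picked first. Note that $u_k$ does not depend on $X_k$, that $u_{kl}$ does not depend on $X_l$, and that $u_k\le\nu_z/\alpha_z\le H$ for $k\in I_z$.

**Lemma 2.** *Let $Q^2=\sum_{k\ne l}\mathbb E'(D_kD_lG)^2$. Then*
$$
\|H-b\|_q\le b/15,\qquad \|\nabla H\|_q\le6\sqrt\theta\,b,\qquad \|Q\|_q\le17b .
$$

**Proof.** Define the nonnegative vectors
$$
\mathbf F=\Big(\Lambda/\sqrt\theta,\ (N_z/\sqrt{\alpha_z})_z\Big),\qquad \mathbf w_k=\bar E[\mathbf F\,\mathbf 1_{U_k}].
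$$
We have $|\mathbf F|^2\le2\Lambda\le2\theta$. Apply Lemma 1 to each coordinate of $\mathbf F$, treating the labels as outcomes of probability $1/\alpha_z$. Since $\mathbf 1_{U_k}$ is at most the number of picks of $k$,
$$
\sum_k|\mathbf w_k|^2\le4H^2 . \tag{7}
$$
For $l\in I_z$, a union bound over the steps gives $u_{kl}\le\bar E[N_z\mathbf 1_{U_k}]/\alpha_z$. Hence
$$
u_{kl}\le\sqrt\theta\,|\mathbf w_k|,\qquad \sum_{l\ne k}u_{kl}^2\le|\mathbf w_k|^2 . \tag{8}
$$
We also need a version of (7) in which $X_k$ is resampled. Put
$$
T^2=\sum_k\mathbb E_k|\mathbf w_k|^2,\qquad \Psi=2H+T .
$$

*Step 1: $\Psi$ is stable.* Change one observation $X_l$, and mark the new quantities with a tilde. Rollouts that do not pick $l$ are unaffected. Therefore $\tilde H\le H+\theta u_l\le(1+\theta)H$, and for $k\ne l$,
$$
|\tilde{\mathbf w}_k|\le|\mathbf w_k|+\sqrt{2\theta}\,(u_{kl}+\tilde u_{lk})\le(1+2\theta)|\mathbf w_k|+\sqrt{2\theta}\,\tilde u_{lk}.
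$$
Here $\tilde u_{lk}$ does not depend on $X_k$, and (8) gives
$$
\sum_{k\ne l}\tilde u_{lk}^2\le|\tilde{\mathbf w}_l|^2\le2\theta u_l^2\le2\theta H^2 .
$$
The term $k=l$ of $T^2$ does not change. By Minkowski's inequality, $\tilde T\le(1+2\theta)T+2\theta H$. Hence $\tilde\Psi\le(1+2\theta)\Psi$.

*Step 2: moments of $\Psi$.* Since $\mathbb E_k$ is self-adjoint, Step 1 and (7) give
$$
\mathbb E[T^2\Psi^{q-2}]=\sum_k\mathbb E\big[|\mathbf w_k|^2\,\mathbb E_k\Psi^{q-2}\big]\le4e^{2\theta q}\,\mathbb E[H^2\Psi^{q-2}].
$$
As $\Psi^2\le8H^2+2T^2$, we get $\mathbb E\Psi^q\le25\,\mathbb E[H^2\Psi^{q-2}]$. Hölder's inequality yields $\|\Psi\|_q\le5\|H\|_q$.

*Step 3: first differences.* The difference $D_kH$ is $\sqrt\theta$ times the change in the first coordinate of $\mathbf w_k$, which is nonnegative. Thus $|\nabla H|^2\le\theta(4H^2+T^2)\le\theta\Psi^2$. By (2),
$$
\|H-b\|_q\le20\sqrt{q\theta}\,\|H\|_q\le\|H\|_q/16 .
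$$
So $\|H\|_q\le16b/15$ and $\|\Psi\|_q\le6b$. The first two claims follow.

*Step 4: second differences.* Only rollouts that pick both $k$ and $l$ contribute to $D_kD_lG$. Their contribution to $G$ lies in $[0,u_{kl}+u_{lk}]$. Since $u_{kl}$ does not depend on $X_l$, nor $u_{lk}$ on $X_k$,
$$
|D_kD_lG|\le u_{kl}(X)+u_{kl}(X^{(k)})+u_{lk}(X)+u_{lk}(X^{(l)}).
$$
By (7) and (8), $Q^2\le8(4H^2+T^2)\le8\Psi^2$. This gives the last claim. ∎

The next proof applies (2) first to a gradient and then to the function, as in second-order concentration (Götze and Sambale 2020).

**Lemma 3.** *Each $\xi_k$ ranges over an interval of length at most $b$, and there is a function $Y$ satisfying (5).*

**Proof.** For $k\in I_z$ we have $|D_kG|\le u_k$. So the range of $\xi_k$ has length at most $\mathbb E\nu_z/\alpha_z\le b$.

*Step 1: bias.* Reveal each $X_k$ only when its label is first picked. A step that picks a new label then has the true transition law. At the $i$-th use of $z$, the probability of picking an old label or the prior is at most $(i-1+\beta_z)/\alpha_z$. Along a rollout these bounds sum to at most $\Lambda$. Coupling with a rollout under $\mathbf t$ gives $|\mathbb EG-\rho|\le b$.

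*Step 2: remainder.* Put $R=G-\mathbb EG-L$ and $M=|\nabla R|$. Let $G=\sum_{S}G_S$ be the Hoeffding decomposition over sets $S$ of labels. Then
$$
\mathbb EM^2=2\sum_{|S|\ge2}|S|\,\mathbb EG_S^2\le2\sum_S|S|(|S|-1)\,\mathbb EG_S^2=\tfrac12\mathbb EQ^2\lesssim b^2 .
$$
Regard $M$ as the Hilbert norm of the vector $\mathbf r=(r_k)$, where $r_k=D_kR$ is viewed as a function of the resampled value. Resampling $X_l$ changes $r_l$ by the constant $D_lR$, whose size is at most $H+b$. It changes $r_k$, for $k\ne l$, by $D_kD_lG$. By convexity of the norm, when $M>0$,
$$
(D_lM)_+\le\frac{|r_l|}{M}(H+b)+\Big(\sum_{k\ne l}\mathbb E'_k(D_kD_lG)^2\Big)^{1/2},
$$
where $|r_l|$ is the $L^2$ norm of $r_l$ and $\mathbb E'_k$ averages over the copy of $X_k$. Hence $|\nabla_+M|\le H+b+Q$, which is trivial when $M=0$. Applying (2) to $M$ and then to $R$ gives
$$
\|\nabla_+M\|_q\lesssim b,\qquad \|M\|_q\lesssim\sqrt q\,b,\qquad \|R\|_q\lesssim qb .
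$$

*Step 3: comparing $V^\circ$ with the linear terms.* Let $\Pi$ be the orthogonal projection that centres a vector within each block $I_z$. We claim that
$$
\big|\sqrt{V^\circ}-|\Pi\xi|\big|\le M+2H. \tag{9}
$$

Let $\omega$ range over the histories after which the truncated rollout uses $z$. Let $v_{\mathbf x}(\omega,j)\in[0,1]$ be the mean payoff under $\mathbf x$ if the next state is $j$. Then
$$
\phi_z(j):=\partial_{zj}g^\circ[\bar{\mathbf p}]=\sum_\omega P_{\bar{\mathbf p}}(\omega)\,v_{\bar{\mathbf p}}(\omega,j)\in[0,\nu_z].
$$
Put $h_k=\phi_z(X_k)/\alpha_z$ for $k\in I_z$.

Changing $X_k$ to $j$ gives a kernel $\tilde{\mathbf p}$ that differs from $\bar{\mathbf p}$ only in row $z$, by at most $1/\alpha_z$ in total variation. Telescoping over the steps gives
$$
g^\circ[\tilde{\mathbf p}]-G=\alpha_z^{-1}\sum_\omega P_{\bar{\mathbf p}}(\omega)\big(v_{\tilde{\mathbf p}}(\omega,j)-v_{\tilde{\mathbf p}}(\omega,X_k)\big).
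$$
Since $N_z\le\sqrt{\theta\alpha_z}$, coupling gives $|v_{\tilde{\mathbf p}}-v_{\bar{\mathbf p}}|\le\sqrt{\theta/\alpha_z}$. Averaging over $j\sim\mathbf t_z$, we obtain
$$
G-\mathbb E_kG=h_k-\alpha_z^{-1}\sum_jt_{zj}\phi_z(j)+e_k,\qquad |e_k|\le2\sqrt\theta\,\nu_z\alpha_z^{-3/2}.
$$
By (6), $|e|\le2\sqrt\theta H\le H$. The left side equals $\xi_k+\mathbb E'D_kR$, and the vector $(\mathbb E'D_kR)_k$ has norm at most $M$. The sum over $j$ is constant on $I_z$, so $\Pi$ removes it. Thus $|\Pi h-\Pi\xi|\le M+H$.

Next let $S_z=\min_c\sum_{k\in I_z}(\phi_z(X_k)-c)^2$, so that $|\Pi h|^2=\sum_zS_z/\alpha_z^2$. Adding the prior mass gives
$$
S_z\le\alpha_z\operatorname{Var}_{\bar{\mathbf p}_z}\phi_z\le S_z+\beta_z\nu_z^2 .
$$
Replacing $\alpha_z+1$ by $\alpha_z$ changes the term $z$ of $V^\circ$ by at most $\nu_z^2/\alpha_z^2$. By (6),
$$
\big|V^\circ-|\Pi h|^2\big|\le\sum_z(1+\beta_z)\nu_z^2/\alpha_z^2\le H^2 .
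$$
Hence $|\sqrt{V^\circ}-|\Pi h||\le H$, which proves (9).

*Step 4: comparing $|\Pi\xi|$ with $\sigma$.* Let $J=|\xi-\Pi\xi|$. By independence and (6),
$$
\mathbb EJ^2=\sum_zn_z^{-1}\sum_{k\in I_z}\mathbb E\xi_k^2\le\sum_z(\mathbb E\nu_z/\alpha_z)^2\le b^2 .
$$
As $J$ is convex and $1$-Lipschitz in $\xi$, we have $|\nabla_+J|\le b$. By (2), $\|J\|_q\lesssim\sqrt q\,b$.

Put $\varsigma=\max(\sigma,\sqrt q\,b)$ and $K=(|\xi|^2-\sigma^2)/\varsigma$. Either $|\xi|$ and $\sigma$ are both at most $\sqrt q\,b$, or their sum is at least $\varsigma$. In both cases
$$
\big||\xi|-\sigma\big|\le\sqrt q\,b+|K| .
$$
Bernstein's inequality gives $\|K\|_q\lesssim(\sqrt q\,b\sigma+qb^2)/\varsigma\lesssim\sqrt q\,b$. Also
$$
|\nabla K|^2\le b^2(|\xi|^2+\sigma^2)/\varsigma^2\le b^2(2+|K|/\varsigma),
$$
so $\|\nabla K\|_q\lesssim b$.

By Steps 1–4 and Lemma 2, the function
$$
Y=b+|R|+\sqrt q\,\big(M+2H+J+\sqrt q\,b+|K|\big)
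$$
satisfies (5). ∎

The next lemma is a variant of the randomised concentration inequality of Chen and Shao (2007). Restricting to $\Delta\ge b$ removes their additive error term, which would be too large in the far tails.

**Lemma 4.** *Let $L=\sum_k\xi_k(X_k)$ have centred terms, each ranging over an interval of length at most $b$, and variance $\sigma^2>0$. For any function $\Delta\ge0$ of the data and any $v\in\mathbb R$,*
$$
\Pr\big(|L-v|\le\Delta,\ \Delta\ge b\big)\le\big(4\|\Delta\|_2+3\|\nabla\Delta\|_2\big)/\sigma .
$$

**Proof.** Call the event $A$. Let $\psi_r(w)$ be $w-v$ clipped to $[-2r,2r]$. It is nondecreasing in $w$ and $2$-Lipschitz in $r$. Put $\delta_k=D_kL$. By exchangeability,
$$
\mathbb E[\xi_k\psi_\Delta(L)]=\tfrac12\mathbb E\big[\delta_k\big(\psi_\Delta(L)-\psi_{\Delta(X^{(k)})}(L-\delta_k)\big)\big]\ge\tfrac12\mathbb E[\delta_k^2\mathbf 1_A]-\mathbb E|\delta_kD_k\Delta| .
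$$
The inequality uses monotonicity, and the fact that on $A$ neither $L$ nor $L-\delta_k$ is clipped by $\psi_\Delta$. Since $\mathbb E'\delta_k^2\ge\mathbb E\xi_k^2$, summing over $k$ and applying Cauchy–Schwarz gives
$$
2\sigma\|\Delta\|_2\ge\tfrac12\sigma^2\Pr(A)-\sqrt2\,\sigma\|\nabla\Delta\|_2 .\qquad∎
$$

The last lemma is a standard quantile inequality (compare Mason and Zhou 2012).

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. If $L$ is a sum of independent centred variables bounded by $b>0$ in absolute value, with variance $\sigma^2$, then for all $y\in\mathbb R$,*
$$
\Pr\big(L>y\sigma+C_0(1+y^2)b\big)\le\bar\Phi(y).
$$

**Proof.** Put $\epsilon=b/\sigma$ and $w=1+|y|$. We use Cramér's theorem for bounded summands (Feller 1943) in the following form. There are absolute $c_2,C_2>0$ such that, if $v\ge0$ and $(1+v)\epsilon\le c_2$, then
$$
\left|\log\frac{\Pr(\pm L>v\sigma)}{\bar\Phi(v)}\right|\le C_2(1+v)^3\epsilon . \tag{10}
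$$
Choose a large absolute constant $C_3$, and put $c_3=\min(c_2/2,\,1/(4C_3))$.

Suppose first that $w\epsilon\le c_3$. Put $\eta=C_3w^2\epsilon\le w/4$. It suffices to show that $\Pr(L>(y+\eta)\sigma)\le\bar\Phi(y)$. We use the inequality $\bar\Phi(v+\eta)\le e^{-v\eta}\bar\Phi(v)$ for $v\ge0$.

- If $|y|\le1$, the claim follows from the Berry–Esseen theorem, whose error is at most $\epsilon$.
- If $y>1$, apply (10) at $y+\eta$. The error is at most $2C_2w^3\epsilon$, while the gain is $y\eta\ge C_3w^3\epsilon/2$.
- If $y<-1$, apply (10) to $-L$ at $v=|y|-\eta\ge w/4$. The gain is $v\eta\ge C_3w^3\epsilon/4$. So $\Pr(-L>v\sigma)\ge\bar\Phi(|y|)=1-\bar\Phi(y)$.

Otherwise $\sigma\le wb/c_3$. For a large absolute $C_4$, Bernstein's inequality gives $\Pr(L>C_4w^2b)\le e^{-2w^2}\le\bar\Phi(y)$. Since $|y|\sigma\le w^2b/c_3$, the claim again holds for large $C_0$. ∎

## B Moments and Distribution of the Believed Risk

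**Theorem 3.2 (restated).** *Given the data, $|\mathbb E\varrho-\bar\varrho|\le\bar B$ and $|\sqrt{\operatorname{Var}\varrho}-\sqrt{\bar V}|\le19\bar B$. If $\bar V>0$, then $(\varrho-\bar\varrho)/\sqrt{\bar V}$ is within Kolmogorov distance $52\bar B/\sqrt{\bar V}$ of $\mathcal N(0,1)$.*

**Proof.** Here $\mathbb E$ is expectation over $\mathbf p$, and $e=(z,j)$ ranges over transitions with $\bar p_e>0$. The argument follows the pattern of second-order Poincaré inequalities (Chatterjee 2009).

The Wright–Fisher operator of row $z$ has Dirichlet form $\mathbb E\operatorname{Var}_{\mathbf p_z}(\partial_zF)$. Its eigenvalue on orthogonal polynomials of degree $i$ is $i(i-1+\alpha_z)$ (Shimakura 1977). Write $\Gamma(\cdot,\cdot)$ for the bilinear form of $\Gamma$. Dividing by $\alpha_z$ and summing over the independent rows gives, for $C^1$ functions $F$ and centred affine functions $\ell$,
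$$
\operatorname{Var}F\le\mathbb E\Gamma(F),\qquad \mathbb E[\ell F]=\mathbb E\Gamma(\ell,F). \tag{11}
$$

*Step 1: the mean.* The averaged rollout law $P^\star=\mathbb EP_{\mathbf p}$ is generated by Pólya urns. At the $i$-th use of $z$, its transition law is within $(i-1)/\alpha_z$ of $\bar{\mathbf p}_z$ in total variation. Coupling gives, for full or truncated rollouts,
$$
d_{TV}(P^\star,P_{\bar{\mathbf p}})\le\bar B. \tag{12}
$$
This proves the first claim.

*Step 2: the cost.* Truncate at $\theta=1/4$, with a constant payoff $0$ or $1$ on halting. Write $f^\circ$ for the resulting payoff and $B^\circ=B^\circ[\mathbf p]$. By (12), $\mathbb EB^\circ\le\frac54\bar B$. By (11) and Lemma 1, $\operatorname{Var}B^\circ\le2\theta\,\mathbb E(B^\circ)^2$. Hence $\|B^\circ\|_2\le2\bar B$.

*Step 3: the remainder.* Let $R^\circ$ be the remainder in the first-order Taylor expansion of $g^\circ$ at $\bar{\mathbf p}$. Let $\mathbb E^eF=\mathbb E[p_eF]/\bar p_e$. This is expectation under the Dirichlet law with one parameter raised by $1$, so it also satisfies the first inequality in (11). We have
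$$
\mathbb E\Gamma(R^\circ)\le\sum_e\frac{\bar p_e}{\alpha_z}\,\mathbb E^e\big(\partial_eg^\circ[\mathbf p]-\partial_eg^\circ[\bar{\mathbf p}]\big)^2 .
$$
Split each expectation on the right into a variance and a squared bias.

For the variances, let $e'=(z',j')$. Count pairs of steps that traverse $e$ and $e'$ according to which comes first. This gives
$$
0\le\partial_e\partial_{e'}g^\circ[\mathbf p]\le\frac{E_{\mathbf p}[N_eN_{z'}]}{p_e}+\frac{E_{\mathbf p}[N_{e'}N_z]}{p_{e'}} .
$$
By (11), and Lemma 1 with $F=N_{z'}$, the variances contribute at most
$$
\mathbb E\sum_{e,e'}\frac{p_ep_{e'}}{\alpha_z\alpha_{z'}}(\partial_e\partial_{e'}g^\circ)^2\le8\,\mathbb E(B^\circ)^2\le32\bar B^2 .
$$

The squared biases contribute
$$
\sum_e\frac{\big(E^\star[f^\circ N_e]-E_{\bar{\mathbf p}}[f^\circ N_e]\big)^2}{\alpha_z\bar p_e}.
$$
By (12) and the Jordan decomposition, the difference in the numerator equals $E^\star[F_1N_e]-E_{\bar{\mathbf p}}[F_2N_e]$. Here $F_1$ and $F_2$ take values in $[0,1]$, do not depend on $e$, and satisfy $E^\star F_1\le\bar B$ and $E_{\bar{\mathbf p}}F_2\le\bar B$.

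By Lemma 1, the sum for $F_2$ alone is at most $2\bar B^2$. Put $\chi=E_{\mathbf p}F_1$. By Cauchy–Schwarz and Lemma 1, the sum for $F_1$ alone is at most
$$
\mathbb E\sum_e\frac{(E_{\mathbf p}[F_1N_e])^2}{\alpha_zp_e}\le2\,\mathbb E[B^\circ\chi]\le4\bar B\|\chi\|_2 .
$$
The same bound and (11) give $\|\chi\|_2^2\le\bar B^2+4\bar B\|\chi\|_2$, so $\|\chi\|_2\le5\bar B$. The biases thus contribute at most $2(2+20)\bar B^2$. In total, $\mathbb E\Gamma(R^\circ)\le76\bar B^2$.

*Step 4: the variance.* Let $\ell=\sum_e\partial_eg[\bar{\mathbf p}](p_e-\bar p_e)$. Then $\mathbb E\ell^2=\mathbb E\Gamma(\ell)=\bar V$. For the halting payoff $i\in\{0,1\}$, put $R_i=g^\circ[\mathbf p]-\bar\varrho-\ell$. Then
$$
R_0\le\varrho-\bar\varrho-\ell\le R_1. \tag{13}
$$
The difference $R_i-R^\circ$ is affine, and by (3) its variance is at most $8\bar B^2$. Using (3), (11) and (12),
$$
\sqrt{\mathbb E\Gamma(R_i)}\le(\sqrt{76}+\sqrt8)\bar B\le12\bar B,\qquad |\mathbb ER_i|\le5\bar B,\qquad \|R_i\|_2\le13\bar B .
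$$
Hence $\|\varrho-\bar\varrho-\ell\|_2\le13\sqrt2\,\bar B\le19\bar B$. This proves the second claim.

*Step 5: the distribution.* Put $\phi_z(j)=\partial_{zj}g[\bar{\mathbf p}]\in[0,\alpha_z\bar B]$. Up to a term that does not depend on $j$, the derivative $\partial_{zj}\Gamma(\ell)$ equals $(\phi_z(j)-\mathbf p_z\cdot\phi_z)^2/\alpha_z$. Therefore $\Gamma(\Gamma(\ell))\le\bar B^2\Gamma(\ell)$, and (11) gives $\mathbb E|\Gamma(\ell)-\bar V|\le\bar B\sqrt{\bar V}$.

Let $S=(\ell+R_i)/\sqrt{\bar V}$ and let $h:\mathbb R\to[0,1]$ be continuous. Stein's equation
$$
\psi'(w)-w\psi(w)=h(w)-\mathbb Eh(\mathcal N(0,1))
$$
has a $C^1$ solution with $|\psi|\le2$ and $|\psi'|\le2$. Apply the second identity in (11) to $F=\psi(S)$. This gives
$$
\big|\mathbb Eh(S)-\mathbb Eh(\mathcal N(0,1))\big|\le\frac{2\,\mathbb E|\Gamma(\ell)-\bar V|+2\,\mathbb E|\Gamma(\ell,R_i)|}{\bar V}+\frac{2\,\mathbb E|R_i|}{\sqrt{\bar V}}\le\frac{(2+24+26)\bar B}{\sqrt{\bar V}} .
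$$
Approximating indicators of half-lines by continuous functions and using (13) proves the last claim. ∎

## C Convergence Results

**Proof of Corollary 3.1.** Let $y\ge0$ and $r=2C\epsilon(1+y)^2$. With $c=1/(16C)$ we have $r\le(1+y)/8$, so $C\epsilon(1+(y\pm r)^2)<r$. Apply (1) at level $y-r$, and with the opposite sign at level $-(y+r)$. Restricting to the event $\bar B\le\epsilon\sqrt{\bar V}$ gives
$$
\bar\Phi(y+r)-\delta_\epsilon\le\Pr(\pm Z>y)\le\bar\Phi(y-r)+\delta_\epsilon .
$$
The relative bound follows from $|(\log\bar\Phi)'(v)|\le1+|v|$. Also $|\bar\Phi(y\pm r)-\bar\Phi(y)|\lesssim\epsilon$, which gives the uniform bound in this range of $y$. Larger $y$ are covered by monotonicity, since $\bar\Phi(c/\epsilon-1)\lesssim\epsilon$. For $\epsilon>c$ the uniform bound is trivial.

For the last statement, $\bar B=O(1/n)$ always. By Hoeffding's inequality, $\bar{\mathbf p}$ lies in any fixed neighbourhood of $\mathbf t$ except with probability exponentially small in $n$. In a small neighbourhood, $n\bar V$ is bounded away from zero, and unique safest actions are identified correctly. We may therefore take $\epsilon=O(n^{-1/2})$. ∎

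**Proof of Corollary 3.2.** There are finitely many policies of horizon $m$, so it suffices to show that the relative errors in Theorem 3.2 vanish almost surely for each admissible one. Call a pair *relevant* if $g$, restricted to the support of the prior, depends on its row. Relevant pairs exist and are reachable. For any other pair we may let $\alpha_z\to\infty$ in Theorem 3.2 with $\bar{\mathbf p}_z$ fixed. This changes neither $\bar V$ nor the law of $\varrho$, and it removes that pair's term from $\bar B$.

For a relevant pair, $\operatorname{Var}_{\mathbf t_z}(\partial_zg[\mathbf t])$ is a nonzero polynomial on the support of the prior, so it is almost surely positive. Moreover, $\bar{\mathbf p}\to\mathbf t$ on reachable pairs. Let $\alpha_*\to\infty$ be the smallest $\alpha_z$ over relevant pairs. Then $\alpha_*\bar V$ is eventually bounded away from zero, while the reduced correction is $O(1/\alpha_*)$. Its ratio to $\sqrt{\bar V}$ thus tends to zero almost surely.

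Given the data, $\rho$ has the law of $\varrho$. Both claims now follow from Theorem 3.2 and bounded convergence. ∎
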